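\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{mainresult*}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\rmd}{\mathrm d}
\newcommand{\ex}{\mathrm e}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfn}{\mathbf n}
\newcommand{\fka}{\mathfrak a}
\newcommand{\clG}{\mathcal G}
\newcommand{\clK}{\mathcal K}
\newcommand{\clM}{\mathcal M}
\newcommand{\clO}{\mathcal O}
\newcommand{\clW}{\mathcal W}
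\newcommand{\clX}{\mathcal X}
\newcommand{\sfF}{\mathsf F}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ddt}{\tfrac{\rmd}{\rmd t}}

\begin{document}

\title[One actuator for parabolic obstacle problems]{One actuator suffices to stabilize parabolic obstacle problems in dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study parabolic obstacle problems in a bounded Lipschitz domain of dimension $d\ge2$, with bounded reaction and convection coefficients depending on space and time, and with a regular obstacle compatible with the boundary condition. Given a decay rate and a bound on the coefficients, we show that a single fixed actuator stabilizes the system globally to every trajectory at that rate. The actuator is the indicator function of a $C^1$ subdomain of arbitrarily small volume. This regularity is sharp: on a cube, for every $M$, there is a problem with constant coefficients that no $M$ interior subdomains of class $C^{1,\alpha}$ can stabilize. We also show that one scalar input, acting through a generic measurable subset of an open set, approximates every trajectory produced by a distributed control in that open set, in $L^2$ and uniformly on bounded time intervals. The inputs oscillate rapidly and, in general, cannot be taken small with the initial error.
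\end{abstract}

\maketitle

\section{Introduction}

We ask how many actuators are needed to stabilize the obstacle problem
\begin{subequations}\label{sys}
\begin{align}
&\langle \dot w+(-\Delta+\mathbf 1)w+aw+b\cdot\nabla w-f-\bfu,\,v-w\rangle\ge0,\quad\forall v\le\psi,\quad t>0,\\
&w\le\psi,\quad \clG w|_\Gamma=0,\quad t>0,\qquad w(0)=w_\circ,
\end{align}
\end{subequations}
posed in a bounded domain $\Omega\subset\R^d$ with boundary $\Gamma$. Here $\clG=\mathbf 1$ or $\clG=\frac{\p}{\p\bfn}$, the functions $a,b,f$ and the obstacle $\psi$ depend on $(x,t)$, and $\bfu$ is the control. A solution $y$ with $\bfu=0$ and initial state $y_\circ$ is called a \emph{free trajectory}. For a prescribed $\mu>0$, the aim is to achieve
\begin{equation}\label{goal}
\norm{w(t)-y(t)}_{L^2(\Omega)}\le C\ex^{-\mu t}\norm{w_\circ-y_\circ}_{L^2(\Omega)},\qquad t\ge0,
\end{equation}
with a control $\bfu=\sum_{i=1}^Mu_i(t)1_{\omega_i}(x)$, where the $\omega_i$ are fixed small subdomains.

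Kr\"oner, Rautenberg, and Rodrigues \cite{KRR} solved this problem in rectangular domains, with a number $M$ that grows with $\mu$ and with the size of $(a,b)$. Such growth looks unavoidable. Near a target that stays away from the obstacle the dynamics appears to be linear, and a linear equation with an unstable eigenvalue of multiplicity greater than $M$ cannot be stabilized by $M$ actuators.

We show that for $d\ge2$ one can nevertheless take $M=1$. A state that is close to the target in $L^2$ may still touch the obstacle, and the shape of a single actuator can determine where it does so.

\subsection{Main stabilizability and controllability results}
A property is called \emph{generic} if it holds on a residual set in the sense of Baire. Measurable sets are compared through the measure of their symmetric difference. The following statement summarizes Theorems~\ref{T:stab}, \ref{T:emul}, and~\ref{T:rigid} and their corollaries.

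\begin{mainresult*}
Let $d\ge2$, and let the data satisfy the assumptions of Section~\ref{S:assum}.

{\rm(i)} For all $\mu,B,\eps>0$ there are a connected open set $\omega\Subset\Omega$ of class $C^1$, with $|\omega|<\eps$, and a constant $C\ge1$ with the following property. If $|a|,|b|\le B$, then for every $f$, every $\psi$, and every free trajectory $y$, a sampled-data feedback control $\bfu=u(t)1_\omega$ gives \eqref{goal} for all initial states $w_\circ$. The only measurements are the numbers $\norm{w-y}_{L^2}$ at the sampling times.

{\rm(ii)} Let $\clO\subseteq\Omega$ be open and nonempty. A generic measurable set $E\subset\clO$ has the following property, simultaneously for all data. Every solution driven by a control in $L^2(\clO\times(0,T))$ is a limit in $C([0,T];L^2)$ of solutions driven by controls $u(t)1_E$. If $\clO=\Omega$, this one actuator tracks every continuous $L^2$-valued curve that starts at $w_\circ$ and lies below the obstacle, within any prescribed tolerance. It also achieves \eqref{goal} for all bounded $(a,b)$, all $\mu>0$, and all $C>1$.

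{\rm(iii)} Let $\Omega$ be a cube, $\psi=1$, and $b=0$, $f=0$, $y=0$. For every $M$ there is a constant $a$ for which \eqref{goal} cannot be achieved with $M$ indicator functions of boxes or $C^{1,\alpha}$ open sets compactly contained in $\Omega$, where $\alpha\in(0,1]$. For the same data, no Moreau--Yosida approximation can be stabilized in the sense of \eqref{goal} by any $M$ actuators in $L^2(\Omega)$.
\end{mainresult*}

The mechanism is as follows. We place on $\p\omega$ many small corrugations with small slope, which we call \emph{lenses}. An input with a very small primitive produces a temperature that is small in $L^2$, but at each lens it builds up a peak of prescribed height. We choose this height to be the local gap $\psi-y$. The peaks are then cut off by the obstacle where the state lies above the target. In the limit, the input imposes the constraint $w\le y$ on $\p\omega$. A slow positive component of the same input pushes the state against this new constraint from below.

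\begin{remark}
The reduction to one actuator has a price. The feedback in \cite{KRR} is linear and explicit, and its $L^2$ norm is bounded by a multiple of the initial error. Our actuators come from a category argument, and our inputs depend on $\psi-y$ and oscillate rapidly. In (i) we bound their primitives by a multiple of the error. Theorem~\ref{T:rigid}(iii) shows that such a bound on the inputs themselves is impossible in general.
\end{remark}

\subsection{Previous literature}
The closest work is \cite{KRR}, which adapts the oblique projection feedbacks of Kunisch and Rodrigues \cite{KR}. There the monotonicity of the Moreau--Yosida term is used to discard it from the energy estimate, so that the number of actuators does not depend on the penalty parameter. Here the reaction of the obstacle is the stabilizing force. By part (iii), our result cannot be obtained by first proving \eqref{goal} for the penalized equations. Approximate controllability of the obstacle problem, with infinite-dimensional controls, goes back to D\'iaz \cite{Diaz}.

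For linear autonomous equations, stabilizability by one static actuator is decided by the spectrum; see Azmi, Kunisch, and Rodrigues \cite[Props.~1.2 and~1.3]{AKR}, and Boulard \cite{Bou} for generic domains. In \cite{AKR} the spectral obstruction is removed by moving the actuator. Our actuator does not move, and no simplicity of eigenvalues is required.

The idea that a nonlinearity can create new control directions is central to the method of Agrachev and Sarychev \cite{AS}. For parabolic equations with polynomial nonlinearities see Nersesyan \cite{Ner} and Buffe, Duca, and Parada \cite{BDP}. These parabolic results concern the state at the final time, whereas (i) and (ii) control the whole trajectory. We are not aware of an earlier result of either type for a variational inequality with a single input.

Several classical ideas enter the proof. Fast inputs that reshape a nonlinearity are known as dither \cite{ZS} and vibrational control \cite{BBM}. Constraints on many small sets give effective constraints in homogenization \cite{CM}. A lens uses the fact that the variation of $s\mapsto(\ex^{s\Delta}\phi)(x)$ is not controlled by $\sup|\phi|$, in analogy with Rudin's example on radial variation \cite{Rud}. Adding corrugations at ever finer scales to reach a $C^1$ limit is reminiscent of Nash's construction \cite{Nash}.

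\medskip
Section~\ref{S:prelim} fixes the setting. In Section~\ref{S:focus} we construct the actuators, using only the linear heat equation. Parts (i), (ii), and (iii) are proved in Sections~\ref{S:stab}, \ref{S:emul}, and~\ref{S:rigid}.

\medskip
\textbf{Notation:}
We set $V=H^1_0(\Omega)$ in the Dirichlet case and $V=H^1(\Omega)$ in the Neumann case, with the $H^1$ norm. The operator $A\colon V\to V'$ is given by $\langle Av,z\rangle=(v,z)_{H^1}$. Norms and scalar products without subscript are those of $L^2=L^2(\Omega)$, and $\norm{\cdot}_\infty$ is the supremum norm. We write $Q_T=\Omega\times(0,T)$, $v^\pm=\max\{\pm v,0\}$, and
\[
W((0,T);X,Y)=\{v\in L^2(0,T;X)\mid\dot v\in L^2(0,T;Y)\},\qquad \clW_T=W((0,T);V,V').
\]
When $T$ is fixed, $L^2X$ and $CL^2$ stand for $L^2(0,T;X)$ and $C([0,T];L^2)$. Lebesgue and surface measures of sets are denoted by $|\cdot|$, and $B_r=B(0,r)$. A \emph{$C^1$ set}, or a \emph{smooth set}, is a nonempty open set $\omega\Subset\Omega$ with $C^1$, or $C^\infty$, boundary, lying locally on one side of it. It need not be connected.

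\section{Existence, uniqueness, and auxiliary inequalities}\label{S:prelim}

\subsection{Assumptions on the data}\label{S:assum}
The following assumptions hold throughout.

\begin{assumption}
We have $d\ge2$, and $\Omega\subset\R^d$ is a bounded connected Lipschitz domain.
\end{assumption}

\begin{assumption}
We have $a\in L^\infty(\Omega\times\R_+)$, $b\in L^\infty(\Omega\times\R_+)^d$, and $f\in L^2(Q_T)$ for all $T>0$.
\end{assumption}

\begin{assumption}\label{A:obst}
We have $\psi\in W((0,T);H^2,L^2)$ for all $T>0$, and $\clG\psi|_\Gamma\ge0$. Initial states belong to $L^2$ and lie below $\psi(0)$.
\end{assumption}

Nonzero boundary data $\chi\le\clG\psi|_\Gamma$ are covered by subtracting a lifting of $\chi$, provided there is one with the regularity of $\psi$. In the Neumann case we do not consider the weaker compatibility condition of \cite{KRR}.

Put $L=A+a+b\cdot\nabla$ and $\fka(v)=\langle Lv,v\rangle$. There is $c_0\ge0$ such that, for almost all times,
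\begin{equation}\label{garding}
\fka(v)\ge\tfrac12\norm v_V^2-c_0\norm v^2,\qquad v\in V.
\end{equation}
A solution of \eqref{sys} on $(0,T)$ is a function $w\in\clW_T$ with $w(0)=w_\circ$ for which there is $\lambda_w\in L^2(Q_T)$ such that
\begin{equation}\label{compl}
\dot w+Lw+\lambda_w=f+\bfu,\qquad w\le\psi,\quad\lambda_w\ge0,\quad\lambda_w(\psi-w)=0.
\end{equation}
The Moreau--Yosida approximation with parameter $k$ is
\begin{equation}\label{MY}
\dot w_k+Lw_k+k(w_k-\psi)^+=f+\bfu,\qquad w_k(0)=w_\circ .
\end{equation}
The next lemma is standard; compare \cite[Sect.~2]{KRR}.

\begin{lemma}\label{L:wp}
For $\bfu\in L^2(Q_T)$, problem \eqref{sys} has a unique solution. Any two solutions $w,\widetilde w$ with controls $\bfu,\widetilde\bfu\in L^2V'$ satisfy
\begin{equation}\label{lip}
\norm{w-\widetilde w}_{CL^2}\le C_T\bigl(\norm{w(0)-\widetilde w(0)}+\norm{\bfu-\widetilde\bfu}_{L^2V'}\bigr).
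\end{equation}
\end{lemma}

\begin{proof}
Test \eqref{MY} with $q=(w_k-\psi)^+$. By Assumption~\ref{A:obst} we have $q\in L^2V$, $q(0)=0$, and
\[
\tfrac12\ddt\norm q^2+\fka(q)+k\norm q^2\le(f+\bfu-\dot\psi+\Delta\psi-\psi-a\psi-b\cdot\nabla\psi,\,q).
\]
Hence $\lambda_k=kq$ is bounded in $L^2(Q_T)$ for large $k$, and then $w_k$ is bounded in $\clW_T$. Along a subsequence, $\lambda_k$ converges weakly and $w_k$ strongly in $L^2(Q_T)$. Since $q\to0$ and $\int_{Q_T}\lambda_k(w_k-\psi)=k^{-1}\norm{\lambda_k}^2_{L^2(Q_T)}\to0$, the limit solves \eqref{compl}. Estimate \eqref{lip}, and with it uniqueness, follows from $(\lambda_w-\lambda_{\widetilde w},w-\widetilde w)\ge0$, \eqref{garding}, and Gronwall's lemma.
\end{proof}

\subsection{Poincar\'e-like inequalities}
For a $C^1$ set $\omega$ define
\[
\Lambda(\omega)=\min\{\norm v_V^2\mid v\in V,\ \norm v=1,\ v|_{\p\omega}=0\}.
\]
Then $\Lambda=\min\{\Lambda_{\rm in},\Lambda_{\rm out}\}$, where $\Lambda_{\rm in}$ is the same minimum over $H^1_0(\omega)$, and $\Lambda_{\rm out}$ is the minimum over the functions in $V$ that vanish in $\omega$.

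Let $\clO\subseteq\Omega$ be open and nonempty, and let $\theta\in(0,\frac12)$. We denote by $\omega_n^\theta$ the union of those balls $B(x,\theta/n)$, $x\in n^{-1}\mathbb Z^d$, whose closures lie in $\clO$.

\begin{lemma}\label{L:grid}
We have $|\omega_n^\theta|\to|B_\theta||\clO|$. There are $C_\theta$ and $\eps_n\to0$ such that, for all $v\in V$,
\begin{equation}\label{grid}
\int_\clO|v|\le\eps_n\norm v_V+C_\theta\min\Bigl\{\int_{\omega_n^\theta}|v|,\ \int_{\p\omega_n^\theta}|v|\Bigr\}.
\end{equation}
Moreover, there are connected smooth sets $\omega$ with $|\omega|$ arbitrarily small and, at the same time, $\Lambda(\omega)$ arbitrarily large.
\end{lemma}

\begin{proof}
The functions $|B_\theta|^{-1}1_{\omega_n^\theta}$ converge to $1_\clO$ weakly in $L^2$, hence strongly in $V'$. This gives the first claim and, after testing with $|v|$, inequality \eqref{grid} with the volume integral. For a ball $B$ of radius $r$, the divergence theorem gives $d\int_B|v|\le r\int_{\p B}|v|+r\int_B|\nabla v|$. Summing over the balls gives \eqref{grid} with the surface integral.

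For the last claim take $\clO=\Omega$. Joining the balls by thin tubes, we get a connected smooth set $\omega\supset\omega_n^\theta$ with $|\omega|\le2|\omega_n^\theta|$. If $\theta$ is small, then for all large $n$ the volume $|\omega|$ is small, and $\Lambda_{\rm in}\ge c|\omega|^{-2/d}$ is large by the Faber--Krahn inequality. If $v$ vanishes in $\omega$, then $\norm v_{L^1}\le\eps_n\norm v_V$. Since $V\hookrightarrow L^2$ is compact, it follows that $\Lambda_{\rm out}\to\infty$ as $n\to\infty$.
\end{proof}

\section{Construction of focusing actuators}\label{S:focus}

Nothing in this section depends on $(a,b,f,\psi)$. We call $(v,G)\in L^2H^1\times L^2H^{-1}$ an \emph{admissible pair} if $\dot v\le G$ in the sense of distributions in $Q_T$, and we write $[v,G]=\norm v_{L^2H^1}+\norm G_{L^2H^{-1}}$.

\begin{definition}
Let $E\subset\Omega$ be measurable and let $\Sigma$ be the boundary of a $C^1$ set. Let $T,\eps>0$ and $0\le h\in C(\overline{Q_T})$. The pair $(E,\Sigma)$ has property $\sfF(T,h,\eps)$ if there are $U\in C_c^\infty(0,T)$ and $\zeta\in\clW_T$, with $\zeta(0)=\zeta(T)=0$, such that
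\begin{subequations}
\begin{align}
&\norm U_\infty+\norm\zeta_{CL^2}+\norm{\,|\nabla\zeta|\,}_{L^2V'}+\norm{\dot\zeta+A\zeta-\dot U1_E}_{L^2V'}\le\eps,\label{F1}\\
&\zeta\le h\quad\text{in }Q_T,\label{F2}\\
&\int_0^T\!\!\int_\Sigma v^+\le\eps\bigl(1+[v,G]\bigr)\quad\text{for all admissible pairs with }v\le h-\zeta.\label{F3}
\end{align}
\end{subequations}
We say that $E$ \emph{focuses on} $\Sigma$ if $\sfF(T,h,\eps)$ holds for all $T$, $h$, and $\eps$.
\end{definition}

Thus $\zeta$ is an approximate response to the input $\dot U$, and it is small in $L^2$. It never exceeds $h$, but it comes close to $h$ at so many places that the constraint $v\le h-\zeta$ almost forces $v\le0$ on $\Sigma$. We shall use that $|F|\le\widetilde F$ implies $\norm F_{V'}\le\norm{\widetilde F}_{V'}$ for $F,\widetilde F\in L^2$. In particular, \eqref{F1} controls $b\cdot\nabla\zeta$ in $L^2V'$ for every bounded $b$.

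We use two Baire spaces. The first is
\[
\clX=\{\Theta\in C^1(\R^d;\R^d)\mid\Theta=0\text{ outside }\Omega,\ \norm{D\Theta}_\infty<\tfrac12\},
\]
which is an open subset of a Banach space. For $\Theta\in\clX$, the map $\id+\Theta$ is a diffeomorphism of $\R^d$ that preserves $\Omega$. The second is the space $\clM(\clO)$ of measurable subsets of $\clO$ modulo null sets, with the complete metric $|E\triangle E'|$.

\begin{theorem}\label{T:focus}
Let $\omega_0$ be a smooth set.

{\rm(i)} For generic $\Theta\in\clX$, the $C^1$ set $\omega_\Theta=(\id+\Theta)(\omega_0)$ focuses on $\p\omega_\Theta$.

{\rm(ii)} If $\omega_0\Subset\clO\subseteq\Omega$ with $\clO$ open, then a generic $E\in\clM(\clO)$ focuses on $\p\omega_0$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{On the linear response}
Let $g_t$ be the heat kernel of $\R^d$. For a measurable set $P\subset\R^d$ and a scalar function $\varphi$ with $\varphi(0)=0$, set
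\[
Z_\varphi[P](x,t)=\int_0^t\dot\varphi(s)\,(g_{t-s}*1_P)(x)\,\rmd s .
\]
This function solves $\dot Z-\Delta Z=\dot\varphi1_P$ with $Z(0)=0$. If $m(s)=(g_s*1_P)(x)$ has bounded variation on $(0,t)$, integration by parts gives
\begin{equation}\label{parts}
Z_\varphi[P](x,t)=\varphi(t)m(0^+)+\int_0^t\varphi(s)\,m'(t-s)\,\rmd s.
\end{equation}
We call $P$ \emph{flat} if it is a half-space, the empty set, or $\R^d$.

\begin{lemma}\label{L:resp}
Let $\varphi\in C_c^\infty(0,1)$. The following statements hold with constants independent of $P$, $P'$, and $x$.

{\rm(a)} We have $Z_\varphi[P](\cdot,t)=k_t*1_P$ with $\norm{k_t}_{L^1(\R^d)}\le C/(1+t)$. Moreover, $Z_\varphi[P]$ is Lipschitz continuous on $\R^d\times[0,\infty)$ with constant $C$.

{\rm(b)} For every $\delta>0$ there are $\ell,\kappa>0$ such that $|(P\triangle P')\cap B(x,\ell)|\le\kappa$ implies $|Z_\varphi[P](x,t)-Z_\varphi[P'](x,t)|\le\delta$ for all $t\ge0$.

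{\rm(c)} If $P$ is flat, then $|Z_\varphi[P]|\le2\norm\varphi_\infty$.
\end{lemma}

\begin{proof}
The kernel $k_t=\int_0^t\dot\varphi(s)g_{t-s}\,\rmd s$ has $L^1$ norm at most $\norm{\dot\varphi}_{L^1}$. For $t\ge2$ it equals $\int_0^1\varphi(s)\Delta g_{t-s}\,\rmd s$, whose norm is at most $C/t$. Further, $\norm{\p_tk_t}_{L^1}\le\norm{\ddot\varphi}_{L^1}$, and $\norm{\nabla k_t}_{L^1}\le C$ because $\norm{\nabla g_s}_{L^1}\le Cs^{-1/2}$. This proves (a).

By (a), statement (b) holds for $t$ larger than some $t_*$. For $t\le t_*$ we have $|k_t|\le\norm{\dot\varphi}_\infty\int_0^{t_*}g_s\,\rmd s$. The right side is a fixed integrable function, and (b) follows.

For flat $P$, the function $m$ is monotone with values in $[0,1]$. So (c) follows from \eqref{parts}.
\end{proof}

Statement (c) is destroyed by arbitrarily small $C^1$ perturbations of a half-space. We write $x=(x',x_d)$.

\begin{lemma}[Lens]\label{L:lens}
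For all $\beta,\delta,N>0$ there are $0\le\xi\in C_c^\infty(B_1)$ with $|\nabla\xi|\le\beta$, and $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le\delta$, such that $P=\{x_d<\xi(x',0)\}$ satisfies $Z_\varphi[P](0,1)\ge N$.
\end{lemma}

\begin{proof}
Take $0\le\xi_0\in C_c^\infty(B_1\setminus\overline{B_{1/2}})$ with $|\nabla\xi_0|\le\beta$ and $\xi_0(\cdot,0)\not\equiv0$. The set $D=\{0\le x_d<\xi_0(x',0)\}$ is bounded, has positive measure, and has positive distance from the origin. Therefore $m_D(s)=\int_Dg_s$ is positive and tends to zero both as $s\to0$ and as $s\to\infty$.

For $n\ge1$ and $\vartheta\in(0,\frac12)$ put $\xi(x)=\sum_{j=1}^n\vartheta^j\xi_0(\vartheta^{-j}x)$. The summands have disjoint supports. Hence $|\nabla\xi|\le\beta$, and $P$ is the disjoint union of $\{x_d<0\}$ and the sets $\vartheta^jD$. Consequently
\[
m(s)\coloneqq(g_s*1_P)(0)=\tfrac12+\sum_{j=1}^nm_D(\vartheta^{-2j}s).
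\]
As $\vartheta\to0$, we have $m(\vartheta^{2j})\to\frac12+m_D(1)$ and $m(\vartheta^{2j-1})\to\frac12$ for $1\le j\le n$. Taking $n$ large and then $\vartheta$ small, we obtain $\int_{\vartheta^{2n}}^{\vartheta}|m'|>N/\delta$. For $\varphi\in C_c^\infty(0,1)$ we have $Z_\varphi[P](0,1)=\int_0^1\varphi(s)m'(1-s)\,\rmd s$. It remains to let $\varphi(s)$ approximate $\delta\operatorname{sign}m'(1-s)$.
\end{proof}

\subsection{An array of lenses}
The next lemma is the main construction.

\begin{lemma}\label{L:array}
Let $\omega$ be a smooth set and $\Sigma=\p\omega$. Let $T,\eps>0$ and $\beta\in(0,\frac12)$, and let $0\le h\in C(\overline\Omega)$ be independent of time. There is $\Xi\in C_c^\infty(\Omega;\R^d)$ with $|\Xi|,|D\Xi|\le\beta$ such that, for $E=(\id+\Xi)(\omega)$, the pair $(E,\Sigma)$ has property $\sfF(T,h,\eps)$.
\end{lemma}

\begin{proof}
Let $C_\Sigma$ satisfy $\int_\Sigma|v|\le C_\Sigma\norm v_{H^1}$. Fix $\sigma\in(0,T/4)$ with $C_\Sigma(4\sigma)^{1/2}\le\eps/2$. Fix $\chi\in C_c^\infty(Q_T)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline\omega\times[\sigma,T-\sigma]$. We will choose a small $\delta>0$, and after that a small length $R>0$. In this proof, constants $C$ may depend on $\delta$ but not on $R$.

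\textbf{Step 1: Tuning the lenses.}
Take $\xi$ and $\varphi$ from Lemma~\ref{L:lens} with $N=\max h+4\delta$, and write $Z=Z_\varphi$. Take $\ell$ and $\kappa$ from Lemma~\ref{L:resp}(b). For $s\in[0,1]$ let
\[
P_s=\{x_d<s\xi(x',0)\}=(\id+s\xi\mathbf e_d)(P_0).
\]
This set coincides with the half-space $P_0$ outside $B_1$. By Lemma~\ref{L:resp}, the number $\sup Z[P_s]$ depends continuously on $s$ and is at most $2\delta$ for $s=0$. So for each $x\in\Sigma$ we can choose $s(x)$ with
\[
\sup Z[P_{s(x)}]=h(x)+4\delta .
\]
The same lemma gives $t_*$ such that $Z[P_s]\le3\delta$ outside $\overline{B_{\ell+1}}\times[0,t_*]$ for all $s$. The supremum is therefore attained in this compact set. By the uniform Lipschitz bound there is $c\in(0,1)$, independent of $x$, such that
\begin{equation}\label{peak}
Z[P_{s(x)}]\ge h(x)+3\delta
\end{equation}
on some cylinder of radius $c$ and duration $c$ contained in $B_{\ell+2}\times(0,t_*+1)$.

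\textbf{Step 2: Placing the lenses.}
Let $(x_i)$ be a maximal $(2\ell+4)R$-separated subset of $\Sigma$. It has at most $CR^{1-d}$ points. Let $O_i$ be a rotation taking $\mathbf e_d$ to the outer normal $\bfn_i$ of $\omega$ at $x_i$, and put
\[
S_i(X)=x_i+RO_iX,\qquad \Xi(x)=\sum_is(x_i)R\,\xi(S_i^{-1}x)\,\bfn_i .
\]
The summands have disjoint supports, so $\Xi$ has the required support and bounds for small $R$. Let $Y=Z_{\varphi(\cdot/R^2)}[E]$ be the response of $E$ to one short pulse, extended by zero to negative times. By scaling, $Y(S_iX,R^2t)=Z[S_i^{-1}E](X,t)$.

Since $\Sigma$ is smooth, $|(S_i^{-1}\omega\triangle P_0)\cap B_{2\ell+2}|\to0$ as $R\to0$, uniformly in $i$. The ball $S_iB_{2\ell+2}$ meets only the $i$th lens, and $\id+s\xi\mathbf e_d$ preserves $B_{2\ell+2}$ and has Jacobian at most $2$. Hence, for small $R$,
\[
|(S_i^{-1}E\triangle P_{s(x_i)})\cap B_{2\ell+2}|\le\kappa .
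\]
Lemma~\ref{L:resp}(b) now gives
\[
|Y(S_iX,R^2t)-Z[P_{s(x_i)}](X,t)|\le\delta,\qquad|X|\le\ell+2,\quad t\ge0 .
\]
We may also assume that $|h-h(x_i)|\le\delta$ on $S_iB_{\ell+2}$.

If $x$ lies in none of the balls $S_iB_{\ell+2}$, then $E$ and $\omega$ coincide in $B(x,\ell R)$. For small $R$, uniformly in such $x$, the set $R^{-1}(E-x)$ then differs in $B_\ell$ from a flat set by measure at most $\kappa$. So $Y(x,\cdot)\le3\delta$. Together with \eqref{peak}, this shows that
\begin{equation}\label{Ybounds}
Y\le h+6\delta\ \text{ in }\Omega\times\R,\qquad Y\ge h+\delta\ \text{ in }D_i\times J_i .
\end{equation}
Here the $D_i\subset S_iB_{\ell+2}$ are pairwise disjoint balls of radius $cR$, and the $J_i\subset(0,(t_*+1)R^2)$ are nonempty open intervals.

\textbf{Step 3: Repeating the pulse.}
Put $\tau=R^{7/4}$, so that $R^2\ll\tau\ll R^{3/2}$. We assume that $(t_*+1)R^2<\tau<\sigma$. Let $t_j=\sigma+j\tau$, and let $n$ be the largest index with $t_n\le T-\sigma$. Define
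\[
U(t)=\sum_{j=0}^{n-1}\varphi\Bigl(\frac{t-t_j}{R^2}\Bigr),\qquad\widetilde\zeta=Z_U[E]=\sum_{j=0}^{n-1}Y(\cdot,\cdot-t_j).
\]
The pulses do not overlap, so $|U|\le\delta$. At any time, by Lemma~\ref{L:resp}(a), the pulses before the most recent one contribute to $|\widetilde\zeta|$ at most
\begin{equation}\label{tail}
C\sum_{j=1}^n\frac{R^2}{j\tau}\le CR^{1/4}|\log R| .
\end{equation}
For small $R$ this is less than $\delta$, and \eqref{Ybounds} gives
\begin{equation}\label{zbounds}
\widetilde\zeta\le h+7\delta\ \text{ in }Q_T,\qquad\widetilde\zeta\ge h\ \text{ in }D_i\times(t_j+J_i),\quad0\le j<n .
\end{equation}
For every $\nu\ge0$, integration by parts gives $|\int_0^t\dot U(s)\ex^{-\nu(t-s)}\rmd s|\le2\delta$. By Plancherel's theorem,
\[
\norm{\widetilde\zeta(t)}_{L^2(\R^d)}\le2\delta|\Omega|^{1/2}.
\]

Next we estimate the gradient. The total variation of $\nabla1_E$ is the surface measure of $\p E$. Since $|D\Xi|\le\frac12$, we have $\int_{\p E}|v|\le C\norm v_{H^1(\R^d)}$ uniformly in $R$. Applying this to the translates of $v$, we get
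\[
\int_{\R^d}|k*\nabla1_E|\,|v|\le C\norm k_{L^1(\R^d)}\norm v_{H^1(\R^d)},\qquad k\in L^1(\R^d).
\]
Functions in $V$ extend boundedly to $H^1(\R^d)$. Thus Lemma~\ref{L:resp}(a) yields $\norm{\,|\nabla Y(t)|\,}_{V'}\le C/(1+t/R^2)$. Treating the most recent pulse separately, and the others as in \eqref{tail}, we find
\[
\norm{\,|\nabla\widetilde\zeta|\,}_{L^2V'}^2\le CnR^2+CR^{1/2}|\log R|^2\le CR^{1/4}.
\]

Now set $\zeta=\chi(\widetilde\zeta-7\delta)$. It belongs to $\clW_T$, vanishes at $t=0$ and $t=T$, and satisfies $\zeta\le\chi h\le h$. For small $R$ we have $\chi=1$ on $E\times\operatorname{supp}U$, so
\[
\dot\zeta+A\zeta-\dot U1_E=(\dot\chi-\Delta\chi+\chi)(\widetilde\zeta-7\delta)-2\nabla\chi\cdot\nabla\widetilde\zeta .
\]
The left side of \eqref{F1} is therefore at most
\begin{equation}\label{F1bound}
C_\chi\delta+CR^{1/8},
\end{equation}
where $C_\chi$ depends only on $\chi$, $\Omega$, and $T$.

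\textbf{Step 4: The trace inequality.}
Let $(v,G)$ be admissible with $v\le h-\zeta$. For small $R$ we have $\chi=1$ on the cylinders in \eqref{zbounds}, so $v\le7\delta$ there. Take $0\le\phi_i\in C_c^\infty(D_i)$ with $\int\phi_i=1$ and $\phi_i+R|\nabla\phi_i|\le CR^{-d}$. The averages $m_i(t)=(v(t),\phi_i)$ satisfy $\dot m_i\le\langle G,\phi_i\rangle$ in the sense of distributions. Also, $m_i\le7\delta$ almost everywhere in $t_j+J_i\subset(t_j,t_{j+1})$. Hence, for $0\le j\le n-2$,
\begin{equation}\label{mi}
m_i(t)\le7\delta+\int_{t_j}^{t_{j+2}}|\langle G,\phi_i\rangle|\,\rmd s\qquad\text{for almost all }t\in(t_{j+1},t_{j+2}).
\end{equation}
The $\phi_i$ have disjoint supports. So, for any choice of signs,
\[
\Bigl\lVert\sum_i\pm R^{d-1}\phi_i\Bigr\rVert_{H^1}^2\le CR^{1-d}R^{2d-2}R^{-d-2}=CR^{-3},
\]
and consequently
\begin{equation}\label{Gsum}
\sum_iR^{d-1}|\langle G,\phi_i\rangle|\le CR^{-3/2}\norm G_{H^{-1}} .
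\end{equation}

By maximality of $(x_i)$, we can partition $\Sigma$ into measurable pieces $\Sigma_i\subset S_iB_{2\ell+4}$, and $|\Sigma_i|\le CR^{d-1}$. Apply the trace inequality $W^{1,1}(\Omega)\to L^1(\Sigma)$ to $v-m_i$ multiplied by a cut-off function at scale $R$. Together with Poincar\'e's inequality in $D_i^*=S_iB_{4\ell+8}$, this gives $\int_{\Sigma_i}|v-m_i|\le C\int_{D_i^*}|\nabla v|$. The balls $D_i^*$ have bounded overlap and total volume at most $CR$. Therefore
\[
\int_\Sigma v^+\le CR^{1/2}\norm v_{H^1}+\sum_i|\Sigma_i|\,m_i^+ .
\]
We integrate over $(t_1,t_n)$ and use \eqref{mi} and \eqref{Gsum}. The remaining times have measure at most $4\sigma$, and there we use the choice of $\sigma$. The result is
\begin{equation}\label{F3bound}
\int_0^T\!\!\int_\Sigma v^+\le7\delta T|\Sigma|+\bigl(\tfrac\eps2+CR^{1/2}\bigr)\norm v_{L^2H^1}+C\tau R^{-3/2}\norm G_{L^2H^{-1}} .
\end{equation}
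Since $\tau R^{-3/2}=R^{1/4}$, estimates \eqref{F1bound} and \eqref{F3bound} give \eqref{F1} and \eqref{F3} when first $\delta$ and then $R$ are small enough.
\end{proof}

\subsection{Genericity}
It remains to see that focusing follows from countably many conditions, each of which survives small perturbations.

\begin{lemma}\label{L:count}
Suppose that $(E,\Sigma)$ has property $\sfF(T,q^+,\eps)$ for all rational $T,\eps>0$ and all polynomials $q=q(x)$ with rational coefficients. Then $E$ focuses on $\Sigma$.
\end{lemma}

\begin{proof}
Let $T$ and $h$ be arbitrary, and let $\delta\in(0,1)$. Cover $(0,T)$, except for a final interval of length at most $\delta^2$, by consecutive intervals $I_1,\dots,I_n$ of rational length. If these are short enough, there are rational polynomials $q_j$ with $h-\delta\le q_j\le h$ on $\Omega\times I_j$. Since $h\ge0$, the same bounds hold for $q_j^+$.

Concatenate the pairs $(U,\zeta)$ given by $\sfF(|I_j|,q_j^+,\eps')$, with rational $\eps'\le\delta/n$, and extend them by zero. Then \eqref{F2} holds, and \eqref{F1} holds with $\delta$ on the right. If $v\le h-\zeta$, then $v-\delta\le q_j^+-\zeta$ on $I_j$. We apply \eqref{F3} to $v-\delta$ on each $I_j$, and the trace inequality on the final interval. This gives $\int_0^T\int_\Sigma v^+\le C\delta(1+[v,G])$, with $C$ depending only on $\Omega$, $\Sigma$, and $T$.
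\end{proof}

\begin{lemma}\label{L:open}
Given $\Sigma$, $T$, and $\eps$, there is $\beta>0$ with the following property. Suppose that $(E,\Sigma)$ has property $\sfF(T,h,\eps)$. Then $(E',(\id+\Theta)(\Sigma))$ has property $\sfF(T,h,3\eps)$ for all $\Theta\in\clX$ with $|\Theta|,|D\Theta|\le\beta$ and all $E'$ sufficiently close to $E$ in measure.
\end{lemma}

\begin{proof}
Keep the same $U$ and $\zeta$. The left side of \eqref{F1} changes by at most $\norm{\dot U}_{L^2(0,T)}|E\triangle E'|^{1/2}$. Put $\Phi=\id+\Theta$. For $v\in H^1(\Omega)$ we have $\norm{v\circ\Phi-v}\le C\beta\norm v_{H^1}$ and $\norm{v\circ\Phi}_{H^1}\le C\norm v_{H^1}$. Recall also that $\norm v_{L^2(\Sigma)}^2\le C\norm v\norm v_{H^1}$. For small $\beta$ the surface Jacobian of $\Phi$ is at most $2$, and we obtain
\[
\int_{\Phi(\Sigma)}v^+\le2\int_\Sigma v^++C\beta^{1/2}\norm v_{H^1},
\]
with $C$ depending only on $\Omega$ and $\Sigma$. This gives \eqref{F3} with $3\eps$ once $C(\beta T)^{1/2}\le\eps$.
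\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:focus}]
By Lemma~\ref{L:count}, it suffices to fix $T$, $\eps$, and a time-independent $h$, and to show that $\sfF(T,h,\eps)$ holds on a set with dense interior.

(i) The maps $\Theta$ that are smooth near $\overline{\omega_0}$ are dense in $\clX$. Fix one of them, and apply Lemma~\ref{L:array} to $\omega_\Theta$, with $\eps/9$ and a small $\beta$. The resulting set is $E=\omega_{\Theta'}$, where $\Theta'=\Theta+\Xi\circ(\id+\Theta)$ is as close to $\Theta$ as we wish. The bound $\beta$ in Lemma~\ref{L:open} does not depend on $E$. So, if $\beta$ was chosen small enough, $(E,\p E)$ has property $\sfF(T,h,\eps/3)$. A second application of Lemma~\ref{L:open} gives $\sfF(T,h,\eps)$ for $(\omega_{\Theta''},\p\omega_{\Theta''})$ whenever $\Theta''$ is close to $\Theta'$.

(ii) Every element of $\clM(\clO)$ can be approximated in measure by smooth sets $\omega\Subset\clO$ with $\p\omega_0\subset\p\omega$. Indeed, take a thin collar on one side of $\p\omega_0$, together with finitely many balls whose closures are disjoint from each other and from the closed collar. Apply Lemma~\ref{L:array} to such an $\omega$, with $\eps/3$ and a small $\beta$. We get a set $E\subset\clO$, close to $\omega$ in measure, for which $(E,\p\omega)$, and hence $(E,\p\omega_0)$, has property $\sfF(T,h,\eps/3)$. Lemma~\ref{L:open} with $\Theta=0$ completes the proof.
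\end{proof}

\section{Stabilization by a single \texorpdfstring{$C^1$}{C1} actuator}\label{S:stab}

\begin{theorem}\label{T:stab}
Let $\omega$ be a $C^1$ set that focuses on $\p\omega$. Let $a\ge-a_0$ and $|b|\le b_0$, with constants $a_0,b_0\ge0$, and let
\[
0<\mu<\mu_*\coloneqq\Lambda(\omega)-b_0\Lambda(\omega)^{1/2}-a_0 .
\]
There are $C\ge1$ and $T>0$, depending only on $\Omega$, $\clG$, $\omega$, $\mu$, $a_0$, and $b_0$, with the following property. For every free trajectory $y$, every integer $j\ge0$, and every $\rho\ge0$, there is a smooth scalar function $\clK_j(\rho)$ on $I_j=[jT,(j+1)T]$ such that every solution with control $\clK_j(\rho)1_\omega$ on $I_j$ and $\norm{w(jT)-y(jT)}\le\rho$ satisfies
\begin{subequations}\label{period}
\begin{gather}
\norm{w(t)-y(t)}\le C\ex^{-\mu(t-jT)}\rho,\qquad\Bigl|\int_{jT}^t\clK_j(\rho)\,\rmd s\Bigr|\le C\rho,\qquad t\in I_j,\\
\norm{w((j+1)T)-y((j+1)T)}\le\ex^{-\mu T}\rho .
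\end{gather}
\end{subequations}
In particular, the feedback $u=\clK_j(\norm{w(jT)-y(jT)})$ on $I_j$ gives \eqref{goal} for all $w_\circ$. The open-loop input $u=\clK_j(\ex^{-\mu jT}\rho)$ on $I_j$ gives $\norm{w(t)-y(t)}\le C\ex^{-\mu t}\rho$ simultaneously for all $w_\circ$ with $\norm{w_\circ-y_\circ}\le\rho$.
\end{theorem}

\subsection{Energy inequalities}
The following lemma transfers focusing to the variational inequality. It uses the sign of the multiplier $\lambda_w$, but no bound on it.

\begin{lemma}\label{L:energy}
Let $E$ focus on $\Sigma$. Let $T>0$, $\rho\ge0$, and $K\in L^\infty(0,T)$, and let $y$ solve \eqref{sys} with a control $\bfu\in L^2(Q_T)$. For every $\eps>0$ there is $U\in C_c^\infty(0,T)$, with $|U|\le\eps$, such that the following holds. For every solution $w$ with control $(K+\dot U)1_E$ and $\norm{w(0)-y(0)}\le\rho$, there are $z\in\clW_T$ and $0\le\varrho\in L^1(0,T)$ with
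\begin{gather}
\tfrac12\ddt\norm{z^\pm}^2+\fka(z^\pm)\le\pm(K1_E-\bfu,z^\pm)+\varrho,\label{energy}\\
\norm{w-y-z}_{CL^2}+\int_0^T\Bigl(\varrho+(1+\norm z)\int_\Sigma z^+\Bigr)\rmd t\le\eps .\label{small}
\end{gather}
\end{lemma}

\begin{proof}
Take $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ near $\Sigma$. The function $\eta(\psi-y)\in\clW_T$ is nonnegative and has compact support in space. Reflection in time and mollification give smooth functions $h_n\ge0$ such that
\[
e_n\coloneqq\eta(\psi-y)-h_n\to0\quad\text{in }\clW_T,\text{ and hence in }CL^2 .
\]
Let $(U_n,\zeta_n)$ be given by $\sfF(T,h_n,1/n)$. For a solution $w$ with control $(K+\dot U_n)1_E$, put
\begin{equation}\label{zdef}
z\coloneqq w-y-e_n-\zeta_n=(w-\psi)+(1-\eta)(\psi-y)+(h_n-\zeta_n).
\end{equation}
Then
\begin{equation}\label{zeq}
\dot z+Lz=K1_E-\bfu+\lambda_y-\lambda_w+r_n,\qquad r_n=\dot U_n1_E-\dot\zeta_n-L\zeta_n-\dot e_n-Le_n ,
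\end{equation}
and $r_n\to0$ in $L^2V'$ by \eqref{F1}.

Where $w=\psi$, the last expression in \eqref{zdef} is nonnegative, by \eqref{F2}. Thus $\lambda_wz^-=0$. Where $y=\psi$, we have $z\le-e_n-\zeta_n$. Thus $(\lambda_y,z^+)\le\norm{\lambda_y}\norm{e_n+\zeta_n}$. We test \eqref{zeq} with $\pm z^\pm$ and drop the nonpositive terms $-(\lambda_w,z^+)$ and $-(\lambda_y,z^-)$. This gives \eqref{energy} with
\[
\varrho=\norm{r_n}_{V'}\norm z_V+\norm{\lambda_y}\norm{e_n+\zeta_n}.
\]
Adding the two inequalities and using \eqref{garding} and Gronwall's lemma, we see that $z$ is bounded in $CL^2\cap L^2V$, uniformly in $n$ and $w$. Hence $\varrho\to0$ in $L^1(0,T)$, uniformly in $w$.

Finally, let $v=z-(1-\eta)(\psi-y)$. It has the same trace on $\Sigma$ as $z$, and $v\le h_n-\zeta_n$ by \eqref{zdef}. Since $\lambda_w\ge0$,
\[
\dot v\le G\coloneqq-Lz+K1_E-\bfu+\lambda_y+r_n-(1-\eta)(\dot\psi-\dot y).
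\]
The quantity $[v,G]$ is bounded uniformly in $n$ and $w$. By \eqref{F3}, $\int_0^T\int_\Sigma z^+\le C/n$. We take $U=U_n$ with $n$ large.
\end{proof}

\subsection{Stabilizability result}

\begin{proof}[Proof of Theorem~\ref{T:stab}]
Fix $\mu<\mu_1<\mu_2<\mu_*$ and put $\Sigma=\p\omega$. We first claim that there is $C_0$ such that
\begin{equation}\label{coerc}
\fka(v)+C_0\norm v\,N(v)\ge\mu_2\norm v^2,\qquad v\in V,
\end{equation}
both for $N(v)=\int_\omega|v|$ and for $N(v)=\int_\Sigma|v|$. It suffices to prove this with $\fka(v)$ replaced by its lower bound $\underline\fka(v)=\norm v_V^2-b_0\norm v_V\norm v-a_0\norm v^2$.

If that inequality fails, there are $v_n$ with $\norm{v_n}=1$ and $\underline\fka(v_n)+nN(v_n)<\mu_2$. Then $(v_n)$ is bounded in $V$ and $N(v_n)\to0$. Every weak limit point has unit $L^2$ norm and zero trace on $\Sigma$. So $\liminf\norm{v_n}_V\ge\Lambda(\omega)^{1/2}>b_0$. Since $s^2-b_0s$ increases for $s\ge b_0/2$, we get $\liminf\underline\fka(v_n)\ge\mu_*$. This is a contradiction, and \eqref{coerc} follows.

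Define $C_1$ and $T$ by
\[
C_1^2=6+\frac{4C_0^2|\omega|}{(\mu_2-\mu_1)^2},\qquad C_1\ex^{-\mu_1T}=\ex^{-\mu T}.
\]
After a shift of time we may assume that $j=0$. We set $\clK_0(0)=0$. For $\rho>0$ we apply Lemma~\ref{L:energy} with $E=\omega$, $\bfu=0$, a small $\eps$, and
\[
K(t)=2C_0\rho\,\ex^{-\mu_1t},
\]
and we set $\clK_0(\rho)=K+\dot U$.

\textbf{The negative part.} By \eqref{energy} and \eqref{coerc},
\[
\tfrac12\ddt\norm{z^-}^2+\mu_2\norm{z^-}^2\le(C_0\norm{z^-}-K)\int_\omega z^-+\varrho .
\]
As long as $\norm{z^-}\le2\rho\ex^{-\mu_1t}$, the first term on the right is nonpositive, and so
\[
\norm{z^-(t)}^2\le(\rho+\eps)^2\ex^{-2\mu_2t}+2\eps .
\]
For small $\eps$, this is strictly less than $4\rho^2\ex^{-2\mu_1t}$ on $[0,T]$. By continuity, $\norm{z^-(t)}\le2\rho\ex^{-\mu_1t}$ on the whole interval.

\textbf{The positive part.} By \eqref{energy}, \eqref{coerc}, and Young's inequality,
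\[
\ddt\norm{z^+}^2+(\mu_1+\mu_2)\norm{z^+}^2\le\frac{|\omega|K^2}{\mu_2-\mu_1}+2C_0\norm{z^+}\int_\Sigma z^++2\varrho .
\]
Integrating and using \eqref{small}, we obtain
\[
\norm{z^+(t)}^2\le\Bigl((\rho+\eps)^2+\frac{4C_0^2|\omega|\rho^2}{(\mu_2-\mu_1)^2}\Bigr)\ex^{-2\mu_1t}+2(C_0+1)\eps .
\]

For small $\eps$, the two estimates and \eqref{small} give $\norm{w(t)-y(t)}\le C_1\rho\ex^{-\mu_1t}$ on $[0,T]$. Also, $|\int_0^t\clK_0(\rho)|\le2C_0\rho/\mu_1+\eps$. Taking $\eps\le\rho$, we get \eqref{period}. The last two assertions follow by induction on $j$.
\end{proof}

\begin{corollary}
Part {\rm(i)} of the Main Result holds.
\end{corollary}

\begin{proof}
By Lemma~\ref{L:grid} there is a connected smooth set $\omega_0$ with $|\omega_0|<\eps$ and $\Lambda(\omega_0)-B\Lambda(\omega_0)^{1/2}-B>\mu$. A change of variables shows that $|\omega_\Theta|$ and $\Lambda(\omega_\Theta)$ are continuous at $\Theta=0$. By Theorem~\ref{T:focus}(i) we can therefore choose $\Theta$ so that both inequalities persist and $\omega_\Theta$ focuses on its boundary. Now apply Theorem~\ref{T:stab}.
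\end{proof}

\begin{remark}[Optimality of the rate]
Suppose that $\Lambda_{\rm out}\le\Lambda_{\rm in}$, as is the case when $\omega$ lies in a small ball. Then no rate above $\mu_*=\Lambda(\omega)-a_0$ is possible for $a=-a_0$, $b=0$, and $f=\psi=y=0$, even with distributed controls in $\omega$.

Indeed, let $\phi\ge0$ be a normalized minimizer for $\Lambda_{\rm out}$. Testing its equation with $\min\{v,n\phi\}$ and letting $n\to\infty$ gives $\langle A\phi,v\rangle\le\Lambda_{\rm out}(\phi,v)$ for $0\le v\in V$. Since $w\le0$ and $\phi=0$ in $\omega$, every control supported in $\omega$ yields $\ddt(-w,\phi)\ge-\mu_*(-w,\phi)$. For $w_\circ=-\phi$ it follows that $\norm{w(t)}\ge\ex^{-\mu_*t}$.
\end{remark}

\section{Approximation of distributed controls by a single input}\label{S:emul}

\begin{theorem}\label{T:emul}
Let $\clO\subseteq\Omega$ be open and nonempty. There is a residual set of $E\in\clM(\clO)$, independent of $(a,b,f,\psi)$, with the following property. Let $T,\eps>0$, and let $y$ solve \eqref{sys} with a control $\bfu\in L^2(\clO\times(0,T))$, extended by zero. Then there is $u\in C_c^\infty(0,T)$ such that the solution $w$ with control $u1_E$ and $w(0)=y(0)$ satisfies
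\[
\max_{0\le t\le T}\norm{w(t)-y(t)}\le\eps .
\]
\end{theorem}

\begin{proof}
\textbf{Choice of $E$.} By Theorem~\ref{T:focus}(ii), a generic $E$ focuses on $\Sigma_n=\p\omega_n^{1/4}$ for every $n$ for which this set is nonempty. We claim that a generic $E$ also has the following property: for every $\delta>0$ there is $C$ with
\begin{equation}\label{thick}
\int_\clO|v|\le\delta\norm v_V+C\int_E|v|,\qquad v\in V .
\end{equation}
It is enough to consider one $\delta$. Given $E_0$, the set $E_1=E_0\cup\omega_n^\theta$ is close to $E_0$ if $\theta$ is small and $n$ is large. By \eqref{grid}, it satisfies \eqref{thick} with $\delta/2$ and $C=C_\theta$ for large $n$. Then \eqref{thick} holds for all $E$ with $C_\theta|E\triangle E_1|^{1/2}\le\delta/2$. This proves the claim. We fix $E$ with both properties.

\textbf{Choice of the input.} By \eqref{lip} we may assume that $|\bfu|\le B$ for some $B$, and it suffices to find $u\in L^2(0,T)$. Let $\delta>0$. Using \eqref{thick}, choose a constant $K\ge0$ such that
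\[
B\int_\clO|v|\le\delta\norm v_V+K\int_E|v|,\qquad v\in V.
\]
Then, using \eqref{grid}, choose $\Sigma=\Sigma_n$ and $C$ such that
\[
(K+B)\int_\clO|v|\le\delta\norm v_V+C\int_\Sigma|v|,\qquad v\in V.
\]
Apply Lemma~\ref{L:energy} with $\rho=0$ and a tolerance $\eps'$. For either sign, the right side of \eqref{energy} is at most $\delta\norm{z^\pm}_V+C\int_\Sigma z^++\varrho$. By \eqref{garding},
\[
\ddt\norm{z^\pm}^2\le2c_0\norm{z^\pm}^2+\delta^2+2C\int_\Sigma z^++2\varrho .
\]
Gronwall's lemma and \eqref{small} give
\[
\norm{z^\pm}^2_{CL^2}\le\ex^{2c_0T}\bigl(T\delta^2+(\eps')^2+2(C+1)\eps'\bigr).
\]
Choosing first $\delta$ and then $\eps'$ small, we conclude with $u=K+\dot U$.
\end{proof}

A residual set is dense, so $E$ can be taken with arbitrarily small measure.

\begin{corollary}[Tracking]\label{C:track}
Let $\clO=\Omega$ and let $E$ be as in Theorem~\ref{T:emul}. Let $T_*\in(0,\infty]$, let $\gamma\in C([0,T_*);L^2)$ satisfy $\gamma\le\psi$, and let $\epsilon\colon[0,T_*)\to(0,\infty)$ be continuous. There is $u\in C^\infty([0,T_*))$ such that the solution with control $u1_E$ and $w(0)=\gamma(0)$ satisfies
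\[
\norm{w(t)-\gamma(t)}\le\epsilon(t),\qquad0\le t<T_* .
\]
In particular, for every free trajectory $y$, every $w_\circ$, every $\mu>0$, and every $C>1$, some input gives \eqref{goal}.
\end{corollary}

\begin{proof}
First consider a compact interval $[0,T]$ and a constant tolerance. Approximate $\gamma$ in $CL^2$ by a smooth function $\phi$ with compact support in space. Then $\widetilde\gamma=\min\{\psi,\phi\}$ belongs to $\clW_T$ by Assumption~\ref{A:obst}, and $|\widetilde\gamma-\gamma|\le|\phi-\gamma|$. It solves \eqref{compl} with zero multiplier and some control in $L^2V'$. Approximate this control by elements of $L^2(Q_T)$. By \eqref{lip}, $\gamma$ is a limit in $CL^2$ of solutions with distributed controls and initial state $\gamma(0)$. Theorem~\ref{T:emul} now applies.

In general, take $0=t_0<t_1<\dots$ tending to $T_*$, and a nonincreasing sequence $\eps_j>0$ with $2\eps_j\le\epsilon$ on $[t_j,t_{j+1}]$. Suppose that $\norm{w(t_j)-\gamma(t_j)}\le\eps_j$. The curve
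\[
\min\Bigl\{\psi(t),\ \gamma(t)+\frac{t_{j+1}-t}{t_{j+1}-t_j}\bigl(w(t_j)-\gamma(t_j)\bigr)\Bigr\},\qquad t\in[t_j,t_{j+1}],
\]
joins $w(t_j)$ to $\gamma(t_{j+1})$ and stays within $\eps_j$ of $\gamma$. We track it with tolerance $\eps_{j+1}$ and continue by induction.

For the last assertion, take $u=0$ if $w_\circ=y_\circ$. Otherwise take $\gamma=\min\{\psi,\,y+\ex^{-\mu t}(w_\circ-y_\circ)\}$ and $\epsilon(t)=(C-1)\ex^{-\mu t}\norm{w_\circ-y_\circ}$.
\end{proof}

For small $\clO$, Theorem~\ref{T:emul} transfers results on distributed controls to one input. Here is an example.

\begin{corollary}[A localized actuator]
Let $\Gamma$ be of class $C^2$, with Dirichlet conditions. Let $\clO$ be any nonempty open subset of $\Omega$, and let $E$ be as in Theorem~\ref{T:emul}. Let $y$ be a free trajectory with $\psi-y\ge c>0$ in $\Omega\times\R_+$. There is $\rho_0>0$ such that, for every $\mu>0$ and some $C=C(\mu)$, estimate \eqref{goal} can be achieved by a control $u1_E$ whenever $\norm{w_\circ-y_\circ}\le\rho_0$.
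\end{corollary}

\begin{proof}
We use two known facts about the linear Dirichlet problem on a time interval of length one, with constants depending only on $\Omega$, $\clO$, and the bounds for $(a,b)$. First, its evolution operator is bounded from $L^2$ to $L^\infty$ \cite{Aro}. Second, every $p_\circ\in L^2$ can be driven to zero by a control supported in $\clO$ with $\norm\bfu_\infty\le C\norm{p_\circ}$ \cite{DFGZ}.

Put $\rho=\norm{w_\circ-y_\circ}$ and apply no control on $(0,1)$. Let $p\ge0$ solve $\dot p+Lp=0$ with $p(0)=|w_\circ-y_\circ|$. Testing with $(\pm(w-y)-p)^+$ shows that $|w-y|\le p$. Hence $\norm{w(1)-y(1)}_\infty\le C\rho$. On $(1,2)$ apply the linear null control for $w(1)-y(1)$. By the maximum principle, the linear solution stays bounded by $C\rho$. So for small $\rho$ the obstacle is not touched on $(1,2)$, and $w(2)=y(2)$.

By Theorem~\ref{T:emul}, a control $u1_E$ reproduces this trajectory on $[0,2]$ with error at most $\ex^{-2\mu}\rho$. We repeat the construction on $[2,4]$, $[4,6]$, and so on.
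\end{proof}

\section{Necessity of both a rough actuator and the exact constraint}\label{S:rigid}

In this section $b=0$, $f=0$, $\psi=1$, and $a\in L^\infty(\Omega)$ does not depend on time. The target is $y=0$. We use the standard facts that $\ex^{-tL}$ is bounded on $L^\infty$, locally uniformly in $t\ge0$, and is bounded from $L^2$ to $L^\infty$ for $t>0$ \cite{Dav}. In particular, the eigenfunctions of $L$ are bounded.

\begin{theorem}\label{T:rigid}
Let $\Psi_1,\dots,\Psi_M\in L^2$. Suppose that $Le=-\sigma e$ with $\sigma>0$, $\norm e=1$, and $(e,\Psi_i)=0$ for all $i$. Consider initial states $w_\circ=\delta e$ with $0<\delta<\norm e_\infty^{-1}$, and controls $\sum_iu_i\Psi_i$ with $u\in L^2_{\rm loc}([0,\infty);\R^M)$.

{\rm(i)} Let each $\Psi_i$ be the indicator function of a box or a $C^{1,\alpha}$ open set compactly contained in $\Omega$, with $\alpha\in(0,1]$. There is $\eps_0>0$ such that $\sup_{t\ge0}\norm{w(t)}\ge\eps_0$ for all $\delta$ and all $u$.

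{\rm(ii)} Let $k\ge0$ and $C\ge1$. If $\delta$ is small enough, no input makes the solution of \eqref{MY} satisfy $\sup_{t\ge0}\norm{w_k(t)}\le C\delta$.

{\rm(iii)} Let the $\Psi_i$ be bounded, and let $C\ge1$. There are $c,T_0>0$ such that, for all small $\delta$, every input that gives $\sup_{t\ge0}\norm{w(t)}\le C\delta$ satisfies $\norm u_{L^1(0,T_0)}\ge c$.
\end{theorem}

The reason for (i) is that regular sets contain no lenses of arbitrarily large gain.

\begin{lemma}\label{L:var}
If $\omega$ is a box or a bounded $C^{1,\alpha}$ open set, then
\[
\sup_{x\in\R^d}\int_0^1|\p_s(g_s*1_\omega)(x)|\,\rmd s<\infty .
\]
\end{lemma}

\begin{proof}
For a box, $(g_s*1_\omega)(x)$ is a product of $d$ factors. Each factor is a difference of two monotone functions of $s$ with values in $[0,1]$, and the bound follows.

For a $C^{1,\alpha}$ set, let $\bar x\in\p\omega$ be nearest to $x$, and let $P$ be the tangent half-space of $\omega$ at $\bar x$. Then $|(\omega\triangle P)\cap B(\bar x,r)|\le Cr^{d+\alpha}$ for all $r>0$. The ball $B(x,|x-\bar x|)$ does not meet $\omega\triangle P$. Hence $|(\omega\triangle P)\cap B(x,r)|\le C(2r)^{d+\alpha}$ for all $r>0$. Since $|\p_sg_s|\le Cs^{-1}g_{2s}$, we obtain
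\[
|\p_s(g_s*(1_\omega-1_P))(x)|\le Cs^{-1+\alpha/2}.
\]
This is integrable on $(0,1)$, and $(g_s*1_P)(x)$ is monotone in $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rigid}]
For (i) and (iii), let $p$ solve the linear equation $\dot p+Lp=\sum_iu_i\Psi_i$ with $p(0)=\delta e$. The $\Psi_i$ are bounded, so Duhamel's formula gives $p\in C([0,\infty);L^\infty)$. Since $(p(t),e)=\delta\ex^{\sigma t}$, there is a first time $t_1$ with $\norm{p(t_1)}_\infty=1$. By uniqueness, $w=p$ on $[0,t_1]$.

(i) We may assume that the $\Psi_i=1_{\omega_i}$ are linearly independent. Suppose that $\norm{w(t)}\le\eps_0$ for all $t$. Put $t_0=\max\{0,t_1-1\}$ and $U_i(t)=\int_{t_0}^tu_i$. Testing the equation with functions in $C_c^\infty(\Omega)$ that are biorthogonal to the $\Psi_i$ gives $|U_i|\le C\eps_0$ on $[t_0,t_1]$. Here and below, $C$ is independent of $\delta$, $u$, and $\eps_0$.

Let $\zeta$ solve $\dot\zeta-\Delta\zeta=\sum_iu_i1_{\omega_i}$ in $\R^d\times(t_0,t_1)$ with $\zeta(t_0)=0$. By \eqref{parts} and Lemma~\ref{L:var}, $|\zeta|\le C\eps_0$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $\bigcup_i\overline{\omega_i}$. The support of $\nabla\chi$ has positive distance from the $\omega_i$, so differentiating \eqref{parts} in $x$ gives $|\nabla\zeta|\le C\eps_0$ there. Thus $p-\chi\zeta$ solves the linear equation with initial value $p(t_0)$ and source
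\[
-(1+a)\chi\zeta+\zeta\Delta\chi+2\nabla\chi\cdot\nabla\zeta,
\]
which is bounded by $C\eps_0$. Moreover, $\norm{\ex^{-(t_1-t_0)L}p(t_0)}_\infty\le C\eps_0$. This follows from smoothing if $t_1-t_0=1$, and from $p(0)=\delta e$ with $\delta\le\eps_0$ otherwise. We conclude that $1=\norm{p(t_1)}_\infty\le C\eps_0$, which is false for small $\eps_0$.

(ii) Suppose that $\norm{w_k(t)}\le C\delta$ for all $t$. Since $(s-1)^+\le s^2$,
\[
\ddt(w_k,e)\ge\sigma(w_k,e)-k\norm e_\infty C^2\delta^2,\qquad(w_k(0),e)=\delta .
\]
If $k\norm e_\infty C^2\delta<\sigma$, then $(w_k,e)$ is unbounded, which is a contradiction.

(iii) Define $T_0$ by $\ex^{\sigma T_0}=2C$. Then $\norm{p(T_0)}\ge2C\delta>\norm{w(T_0)}$, so $t_1<T_0$. Duhamel's formula gives
\[
1=\norm{p(t_1)}_\infty\le2C\delta\norm e_\infty+C'\norm u_{L^1(0,T_0)},
\]
with $C'$ independent of $\delta$ and $u$. The claim follows for small $\delta$.
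\end{proof}

\begin{corollary}
Part {\rm(iii)} of the Main Result holds.
\end{corollary}

\begin{proof}
The number of representations of an integer as a sum of two positive squares is unbounded. So on a cube of dimension $d\ge2$, with either boundary condition, $A$ has an eigenvalue $\nu$ of multiplicity greater than $M$. Take $a=-\nu-1$. For any $M$ actuators, the eigenspace contains a unit vector $e$ orthogonal to all of them, and $Le=-e$. Now apply parts (i) and (ii) of Theorem~\ref{T:rigid}.
\end{proof}

By part (i) of the Main Result, this same obstacle problem is stabilized at any prescribed rate by the indicator function of one suitable $C^1$ subdomain.

\begin{thebibliography}{99}

\bibitem{AS}
A.~A. Agrachev and A.~V. Sarychev.
Navier--Stokes equations: controllability by means of low modes forcing.
\emph{J. Math. Fluid Mech.}, 7:108--152, 2005.

\bibitem{Aro}
D.~G. Aronson.
Non-negative solutions of linear parabolic equations.
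\emph{Ann. Scuola Norm. Sup. Pisa (3)}, 22:607--694, 1968.

\bibitem{AKR}
B.~Azmi, K.~Kunisch, and S.~S. Rodrigues.
Stabilization of nonautonomous parabolic equations by a single moving actuator.
arXiv:2011.13546, 2020.

\bibitem{BBM}
R.~Bellman, J.~Bentsman, and S.~M. Meerkov.
On vibrational stabilizability of nonlinear systems.
\emph{J. Optim. Theory Appl.}, 46(4), 1985.

\bibitem{Bou}
V.~Boulard.
Generic non-vanishing of Dirichlet eigenfunction averages and absence of symmetries.
arXiv:2606.11787, 2026.

\bibitem{BDP}
R.~Buffe, A.~Duca, and H.~Parada.
Saturation on compact manifolds via Stone--Weierstrass type theorem, and forced nonlinear PDEs.
arXiv:2610.29914, 2026.

\bibitem{CM}
D.~Cioranescu and F.~Murat.
A strange term coming from nowhere.
In \emph{Topics in the Mathematical Modelling of Composite Materials}, pages 45--93. Birkh\"auser, 1997.

\bibitem{Dav}
E.~B. Davies.
\emph{Heat Kernels and Spectral Theory}.
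Cambridge University Press, 1989.

\bibitem{Diaz}
J.~I. D\'iaz.
Sur la contr\^olabilit\'e approch\'ee des in\'equations variationnelles et d'autres probl\`emes paraboliques non lin\'eaires.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 312:519--522, 1991.

\bibitem{DFGZ}
A.~Doubova, E.~Fern\'andez-Cara, M.~Gonz\'alez-Burgos, and E.~Zuazua.
On the controllability of parabolic systems with a nonlinear term involving the state and the gradient.
\emph{SIAM J. Control Optim.}, 41:798--819, 2002.

\bibitem{KRR}
A.~Kr\"oner, C.~N. Rautenberg, and S.~S. Rodrigues.
Existence, uniqueness, and stabilization results for parabolic variational inequalities.
arXiv:2104.01413, 2021.

\bibitem{KR}
K.~Kunisch and S.~S. Rodrigues.
Explicit exponential stabilization of nonautonomous linear parabolic-like systems by a finite number of internal actuators.
\emph{ESAIM Control Optim. Calc. Var.}, 25:67, 2019.

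\bibitem{Nash}
J.~Nash.
$C^1$ isometric imbeddings.
\emph{Ann. of Math. (2)}, 60:383--396, 1954.

\bibitem{Ner}
V.~Nersesyan.
Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension.
\emph{Math. Control Relat. Fields}, 11:237--251, 2021.

\bibitem{Rud}
W.~Rudin.
The radial variation of analytic functions.
\emph{Duke Math. J.}, 22:235--242, 1955.

\bibitem{ZS}
G.~Zames and N.~A. Shneydor.
Dither in nonlinear systems.
\emph{IEEE Trans. Automat. Control}, 21:660--667, 1976.

\end{thebibliography}

\end{document}
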